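# Sion's minimax theorem is strictly harder than its concave–convex case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oracle calls a deterministic method needs to find an $\varepsilon$-saddle point of a Lipschitz quasi-concave–quasi-convex function on a product of two $n$-dimensional Euclidean or hyperbolic unit balls. For $2^{-n^{O(1)}}\le\varepsilon\le n^{-2}$, the answer is
$$\Theta\bigl(n\log(1/\varepsilon)\log\log(1/\varepsilon)\bigr).$$
In Euclidean space, the last factor is absent both for concave–convex functions and for quasi-convex minimization. The lower bound holds in all Hadamard manifolds with curvature at least $-1$, and already for computing the minimax value.

## 1. Introduction

This paper concerns the cost of computing the saddle points whose existence is asserted by Sion's minimax theorem. We first prove that this cost is of strictly higher order than in the concave–convex case. We then give an algorithm that matches the lower bound.

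For a function $f\colon X\times Y\to\mathbb R$, put
$$\varphi(x)=\inf_{y\in Y}f(x,y),\qquad \psi(y)=\sup_{x\in X}f(x,y).$$
A pair $(x,y)$ is an *$\varepsilon$-saddle point* if $\psi(y)-\varphi(x)\le\varepsilon$. For $\varepsilon=0$, these are the usual saddle points.

In 1958, Sion [17] showed that convexity of level sets suffices for the minimax equality. Komiya [11] gave an elementary proof in 1988. His argument was carried over to geodesic spaces by Zhang, Zhang, and Sra [18] under a compactness assumption, and to bounded Hadamard spaces by Kohsaka [10].

**Theorem 1.1** (Kohsaka [10, Corollary 3.5]). *Let $X$ and $Y$ be bounded Hadamard spaces. Suppose that every $f(\cdot,y)$ is upper semicontinuous and quasi-concave, and that every $f(x,\cdot)$ is lower semicontinuous and quasi-convex. Then $\max_X\varphi=\min_Y\psi$.*

We call this number the *value* of $f$ and denote it by $v$. In both [10] and [18], the existence theorem is proved for quasi-concave–quasi-convex functions, but the algorithms require concave–convex ones. This raises the question whether Sion's weaker hypotheses have a computational price.

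The classical evidence suggests that they do not. In 1965, Levin [12] and Newman [15] introduced the method of centres of gravity. It gives the following bounds, whose order is optimal by the work of Nemirovski and Yudin.

**Theorem 1.2** (see [14], and also [8, 13]). *Let $X$ and $Y$ be unit balls of $\mathbb R^n$, with $n\ge2$, and let $0<\varepsilon\le n^{-2}$. For $1$-Lipschitz functions, each of the following problems has deterministic first-order oracle complexity $\Theta(n\log(1/\varepsilon))$:*

1. *minimizing a convex or a quasi-convex function on $Y$ to within $\varepsilon$;*
2. *finding an $\varepsilon$-saddle point of a concave–convex function on $X\times Y$.*

In the quasi-convex case, the oracle supplies a normal to the level set. Kiwiel [9] showed that quasi-convex minimization also retains the optimal dimension-free rate.

For Sion's class, nesting two minimizations gives a bound of order $n^2\log^2(1/\varepsilon)$. We know of no better published upper bound, and of no lower bound beyond Theorem 1.2. Subgradient methods for this class were studied by Hu, Yang, and Yu [7]. The recent algorithms in [1] and [4] use additional structure, namely the Minty condition and pseudomonotonicity. Without any convexity, minimax problems require exponentially many queries [2].

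Let $N_{\rm sp}(\varepsilon)$ and $N_{\rm val}(\varepsilon)$ be the numbers of queries that a deterministic method needs, in the worst case over the $1$-Lipschitz functions in Sion's class, to find an $\varepsilon$-saddle point and to approximate $v$ within $\varepsilon$. Precise definitions are in Section 2. Our result is the following.

**Theorem 1.3.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $X$ and $Y$ be closed unit balls in Hadamard manifolds of dimension $n\ge n_0$ with sectional curvatures in $[-1,0]$. Let $0<\varepsilon\le n^{-2}$ and $k=\log_2(1/\varepsilon)$.*

*(i) Both $N_{\rm val}(\varepsilon)$ and $N_{\rm sp}(\varepsilon)$ are at least $c\,nk\log\min\{n,k\}$.*

*(ii) If each manifold has constant curvature, then both are at most $C\,nk\log k$.*

*In particular, in constant curvature and for every fixed $a\ge1$, both are of exact order $n\log(1/\varepsilon)\log\log(1/\varepsilon)$ for $2^{-n^a}\le\varepsilon\le n^{-2}$.*

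For example, accuracy $2^{-n}$ in $\mathbb R^n$ costs $\Theta(n^2\log n)$ queries in Sion's class and $\Theta(n^2)$ in the concave–convex class.

We use several known ideas. Resisting oracles that shrink boxes are due to Nemirovski and Yudin [14], and our marker coordinates form a Cayley embedding. Choosing a cut by comparison with a threshold is in the spirit of Polyak's switching method [16]. Backtracking in a binary search is familiar from searching with unreliable answers [5]. The projective model of hyperbolic space was used for cutting plane methods in [3].

Section 2 fixes the model. Section 3 reduces lower bounds to a geometric game, and Section 4 gives a strategy in that game and proves part (i). Section 5 develops a bisection procedure, which is used in Section 6 to prove part (ii).

## 2. Preliminaries

Throughout, $X$ and $Y$ are balls as in Theorem 1.3, with centres $o$ and $o'$. We identify the tangent spaces at the centres with $\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\operatorname{dist}_\infty$ is distance in the maximum norm. The distance to the empty set is $\infty$.

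Let $\mathcal S$ be the class of functions on $X\times Y$ that are quasi-concave in the first variable, quasi-convex in the second, and $1$-Lipschitz in each.

**Definition 2.1.** A *normal pair* for $f\in\mathcal S$ at $(x,y)$ consists of unit tangent vectors $\xi$ at $x$ and $\zeta$ at $y$ such that, for all $u\in X$ and $w\in Y$,
$$
\begin{aligned}
f(u,y)>f(x,y)&\ \Longrightarrow\ \langle\xi,\exp_x^{-1}u\rangle\ge0,\\
f(x,w)<f(x,y)&\ \Longrightarrow\ \langle\zeta,\exp_y^{-1}w\rangle\ge0.
\end{aligned}
$$
A *query* at $(x,y)$ returns a normal pair and the restriction of $f$ to some neighbourhood of $(x,y)$.

Normal pairs always exist. If the closed convex set $\{f(\cdot,y)\ge f(x,y)+1/j\}$ is nonempty, the direction from $x$ to its nearest point makes an angle at most $\pi/2$ with the direction to any of its points. A cluster point of these directions serves as $\xi$. If all these sets are empty, any $\xi$ will do. The same argument gives $\zeta$.

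A *method* is deterministic and may compute without restriction between queries. It must succeed for every $f\in\mathcal S$ and all admissible answers. The numbers $N_{\rm val}(\varepsilon)$ and $N_{\rm sp}(\varepsilon)$ are the least worst-case query counts of such methods. An $\varepsilon$-saddle point satisfies $|f(x,y)-v|\le\varepsilon$, so
$$N_{\rm val}(\varepsilon)\le N_{\rm sp}(\varepsilon)+1.\tag{2.1}$$
The oracle reveals all derivatives that exist at the query point, which only strengthens the lower bound. Our algorithm uses just $f(x,y)$ and the normal pair.

We need two geometric facts.

**Theorem 2.2** (Grünbaum [6]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Lemma 2.3.** *For a unit vector $\xi\in\mathbb R^n$, the function $\ell_\xi(u)=1-d(u,\exp_o\xi)$ is concave and $1$-Lipschitz. Moreover,*
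$$\ell_\xi(\exp_oz)\le\langle\xi,z\rangle\quad(z\in\mathbb R^n),\qquad
\ell_\xi(\exp_oz)\ge\langle\xi,z\rangle-2|z|^2\quad(|z|\le1/2).$$

*Proof.* Distance functions are convex and $1$-Lipschitz. The concave function $\chi(t)=\ell_\xi(\exp_o tz)$ has $\chi(0)=0$ and $\chi'(0)=\langle\xi,z\rangle$, which gives the first inequality. If $|z|\le1/2$, the geodesic stays at distance at least $1/2$ from $\exp_o\xi$ for $t\in[0,1]$. Hessian comparison then gives $\chi''\ge-\coth(1/2)|z|^2\ge-4|z|^2$. ∎

**Remark 2.4.** We recall why the upper bound in Theorem 1.2(2) holds in this model. Query successive centroids $z_i=(x_i,y_i)$, starting from $X\times Y$, and cut by $\langle F_i,z-z_i\rangle\ge0$. Here $F_i$ consists of a supergradient in $x$ and the negative of a subgradient in $y$. If $F_i=0$, we have found a saddle point.

After $O(n\log(1/\varepsilon))$ cuts, the remaining set contains no homothetic copy of $X\times Y$ of ratio $\varepsilon/4$. Hence $\max_z\min_i\langle F_i,z-z_i\rangle\le\varepsilon$. By the minimax theorem, there are convex weights $a_i$ with $\sum_i a_i\langle F_i,z-z_i\rangle\le\varepsilon$ on $X\times Y$. By Jensen's inequality, $\sum_i a_iz_i$ is an $\varepsilon$-saddle point. This averaging is not available in $\mathcal S$.

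## 3. Resisting oracles for saddle functions

In this section, we show that a strategy in a game with boxes yields answers consistent with functions in $\mathcal S$.

A *box* is a product of $n$ nonempty compact subintervals of $[0,1]$, called its *sides*. A side may be a point. A *cell* is a triple $(I,A,B)$, where $I\subset[0,1]$ is a compact interval and $A,B$ are boxes. It represents the possibility that the value lies in $I$ and a saddle point lies in $A\times B$.

A *position* is a nonempty finite family of cells. It *refines* another position if each of its cells is contained, componentwise, in a cell of the other.

**Definition 3.1.** Let $0<\eta,\sigma\le1$. A position *excludes* $(x,y)\in\mathbb R^n\times\mathbb R^n$ if there are $\tau\in[0,1]$ and a division of its cells into *high* cells, with $I\subset[\tau,1]$, and *low* cells, with $I\subset[0,\tau]$, such that
$$\operatorname{dist}_\infty\Bigl(x,\operatorname{co}\bigcup_{\rm high}A\Bigr)\ge\eta,\qquad
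\operatorname{dist}_\infty\Bigl(y,\operatorname{co}\bigcup_{\rm low}B\Bigr)\ge\eta.$$
The *$(\eta,\sigma)$-game* starts from the single cell $([0,1],[0,1]^n,[0,1]^n)$. In each round, an opponent names a pair $(x,y)$. The defender *survives* the round by passing to a refinement that excludes this pair and whose intervals $I$ all have length at least $\sigma$.

A pair excluded by a position is also excluded by every refinement of it.

**Theorem 3.2.** *If the defender can survive $N$ rounds of the $(\eta,\sigma)$-game and $\varepsilon<\sigma\eta^2/(64n)$, then $N_{\rm val}(\varepsilon)>N$.*

*Proof.* Put
$$r=\frac{\eta}{8n},\qquad \rho=\frac{r\eta}{4},\qquad \Phi(z)=\exp_o(rz),\qquad \Psi(z)=\exp_{o'}(rz).$$
The maps $\Phi$ and $\Psi$ send $[0,1]^n$ into $X$ and $Y$. Consider a method that makes at most $N$ queries. We may assume that it makes exactly $N$. Write its $t$-th query as $(\Phi x_t,\Psi y_t)$, and submit $(x_t,y_t)$ to the defender. Let $\tau_t$ be the resulting threshold.

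If there are high cells, separation gives a unit vector $\xi$ with $\langle\xi,z-x_t\rangle\ge\eta$ for all $z$ in their boxes $A$. For these $z$, Lemma 2.3 gives
$$\ell_\xi(\Phi z)-\ell_\xi(\Phi x_t)\ge r\eta-2r^2n\ge2\rho.$$
Define
$$g_t(u)=\rho\tau_t+\max\{0,\ \ell_\xi(u)-\ell_\xi(\Phi x_t)-\rho\}.$$
If there are no high cells, let $g_t\equiv\rho\tau_t$. In either case, $g_t$ is quasi-concave and $1$-Lipschitz. It is at least $\rho\tau_t$ everywhere, equals $\rho\tau_t$ near $\Phi x_t$, and is at least $\rho$ on $\Phi(A)$ for every high cell.

In the same way, we obtain a quasi-convex $1$-Lipschitz function $h_t$ on $Y$. It is at most $\rho\tau_t$ everywhere, equals $\rho\tau_t$ near $\Psi y_t$, and is at most $0$ on $\Psi(B)$ for every low cell. Consequently, every cell $(I,A,B)$ of this or any later position satisfies
$$g_t\ge\rho\beta\ \text{ on }\Phi(A),\qquad h_t\le\rho\beta\ \text{ on }\Psi(B)\qquad(\beta\in I).\tag{3.1}$$

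Define an order-preserving operator by
$$(T_tF)(u,w)=\min\bigl\{g_t(u),\ \max\{h_t(w),F(u,w)\}\bigr\}.$$
It maps $\mathcal S$ into itself. Indeed, quasi-concavity is preserved by taking the maximum with a constant and the minimum with a quasi-concave function. Dually, quasi-convexity is preserved by taking the maximum with a quasi-convex function and the minimum with a constant. Since $h_t\le\rho\tau_t\le g_t$, the operator also preserves the inequalities $0\le F\le\rho$.

For $\beta\in[0,1]$, let $f_{t,\beta}=T_1T_2\cdots T_t(\rho\beta)$, where $\rho\beta$ denotes a constant function. Then
$$f_{t,0}\le f_{N,\beta}\le f_{t,1}\qquad(t\le N).\tag{3.2}$$
The two outer functions are known in round $t$. They coincide near the $t$-th query, because $T_tF=\rho\tau_t$ there for every $F$.

We answer this query with their common restriction, the first vector of a normal pair for $f_{t,1}$, and the second vector of a normal pair for $f_{t,0}$. By (3.2), this answer is admissible for every $f_{N,\beta}$.

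Finally, take a cell $(I,A,B)$ of the last position and $\beta\in I$. By (3.1),
$$f_{N,\beta}\ge\rho\beta\ \text{ on }\Phi(A)\times Y,\qquad f_{N,\beta}\le\rho\beta\ \text{ on }X\times\Psi(B).$$
Thus $f_{N,\beta}$ has value $\rho\beta$. The endpoints of $I$ give two functions consistent with all the answers whose values differ by at least $\rho\sigma>2\varepsilon$. The method fails on one of them. ∎

## 4. A lower bound in Hadamard manifolds

In this section, we construct a strategy for the defender and deduce Theorem 1.3(i).

**Theorem 4.1.** *Let $J,m_0,b_0$ be positive integers with $4\mid b_0$ and $b_0\ge8J$. Put $m_j=3^jm_0$ and $b_j=16^jb_0$. If $n\ge m_J+48^J$, then the defender can survive $Jm_Jb_J/192$ rounds with*
$$\eta=2^{-2b_J},\qquad \sigma=2^{-48^J}.$$

**Remark 4.2.** Shrinking a single cell would give about $m_Jb_J$ rounds. To gain the factor $J$, the defender keeps an upper and a lower cell in reserve while playing recursively in a middle cell. The upper cell has to shrink along with the middle cell only in the $x$-variables, and the lower cell only in the $y$-variables. One of the two therefore incurs at most half of the middle cell's loss. This saving pays for additional rounds at each of the $J$ levels of the recursion.

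We now describe the strategy. Call the first $m_J$ coordinates *working coordinates* and the others *markers*. The *depth* of a box in a working coordinate is $-\log_2$ of the length of that side. We write $A(Z)$ and $B(Z)$ for the boxes of a cell $Z$. Put
$$s_j=\frac{m_jb_j}{4},\qquad c_j=b_{j-1}\quad(j\ge1),$$
so that
$$s_j=48s_{j-1}=12\,m_{j-1}c_j.\tag{4.1}$$

A *run of level $j$* receives an input cell and two sets $E,F$ of $m_j$ working coordinates, called its *pools*. It replaces the input by smaller cells and eventually leaves one of them as its output. A run of level $0$ returns its input at once.

A run of level $j\ge1$ partitions its pools as $E=E'\cup E''$ and $F=F'\cup F''$, where
$$|E'|=|F'|=m_{j-1},\qquad |E''|=|F''|=2m_{j-1}.$$
It then follows four rules.

**(R1) Splitting.** Replace the input by three copies $L,M,U$, whose intervals are the lower, middle, and upper thirds of the input interval. Assign an unused marker to $U$. In this coordinate, reduce both boxes of $U$ to $\{1\}$, and reduce both boxes of every other cell of the entire position to $\{0\}$. Do the same for $L$ with another unused marker.

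**(R2) Subruns.** Repeat the following two steps $48$ times.

- If $L$ and $U$ are still present, shrink $A(U)$ so that its depth exceeds that of $A(M)$ by exactly $2c_j$ in every coordinate of $E''$. Shrink $B(L)$ in the same way relative to $B(M)$ on $F''$.
- Select the $m_{j-1}$ coordinates of $E''$ in which $A(M)$ has gained the least depth since the present run began. Select $m_{j-1}$ coordinates of $F''$ in the same way for $B(M)$. With these pools, execute a run of level $j-1$ on $M$. Its output is the new $M$.

The shrinking is always possible. The depths of successive cells $M$ do not decrease, and no other rule changes these sides of $A(U)$ and $B(L)$.

**(R3) Charges.** While $L$ and $U$ are present, a round may be *charged* to this run, even during a subrun. A charge replaces one side by one of its two end quarters. This side is either a side of $A(U)$ in $E'$ or a side of $B(L)$ in $F'$. Within the chosen group, we take a side that has gained the least depth. The *quota* of the run is $s_{j-1}=m_{j-1}c_j/4$ charges.

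**(R4) Output.** If the quota is reached during (R2), remove $L$ and $U$ immediately, complete (R2), and output $M$. Otherwise, remove $M$ at the end of (R2) and *wait* until the quota is reached. Then output whichever of $L$ and $U$ has the smaller cost, and remove the other. The *cost* of a cell is the total depth gained by its two boxes in the working coordinates, relative to the input of the run.

The defender executes one run of level $J$ on the initial cell. Rounds are played only while some run is waiting. Lemma 4.4 below specifies the charges. The next lemma holds however they are chosen.

**Lemma 4.3.** *A run of level $j$ has the following properties.*

*(a) For every cell arising in it or in its subruns, the box $A$ gains depth at most $b_j$ in each coordinate of $E$, and none in the other working coordinates. The same holds for $B$ and $F$.*

*(b) Its output has cost at most $s_j$.*

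*(c) If $j\ge1$, the sides of $A(U)$ in $E'$ and of $B(L)$ in $F'$ gain depth at most $c_j/2$.*

*Proof.* A charge adds depth $2$, and each side receives at most $c_j/4$ charges. This proves (c). We prove (a) and (b) by induction, the case $j=0$ being trivial.

By the induction hypothesis and (4.1), each successive middle cell has cost at most $48s_{j-1}=12m_{j-1}c_j$. Hence the coordinates selected in (R2) have gained at most $12c_j$ each. A subrun adds at most $b_{j-1}=c_j$ to these coordinates and nothing to the others. All cells in the subruns therefore have gains at most $13c_j$. It follows that $L$ and $U$ have gains at most $15c_j\le b_j$. This proves (a).

If the output is $M$, then (b) has just been shown. Otherwise, let $p$ and $q$ be the total gains of the two boxes of the last middle cell, so that $p+q\le s_j$. The boxes $B(U)$ and $A(L)$ gain nothing. By (R2) and (c),
$$\operatorname{cost}(U)\le p+5m_{j-1}c_j,\qquad \operatorname{cost}(L)\le q+5m_{j-1}c_j.$$
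By (4.1), the sum of these costs is at most $2s_j$. The smaller one is at most $s_j$. ∎

There are $\sum_{j=1}^J48^{J-j}<48^J/47$ runs of positive level. Each uses two markers and makes one trisection. Thus the markers suffice, and every interval has length at least $3^{-48^J/47}\ge\sigma$.

**Lemma 4.4.** *Whenever a run is waiting, any pair $(x,y)$ can be excluded by making at most one charge.*

*Proof.* The unfinished runs form a nested chain. The position consists of two cells $L_l,U_l$ for each level $l$ in this chain whose quota has not been reached. The waiting run is one of these, and there are at most $2J$ cells.

Each cell has a marker that equals $1$ on its boxes and $0$ on the boxes of all the other cells. This was arranged when the marker was assigned, and the cells created since then descend from the middle cell of the same run.

Let $\tau$ be the midpoint of the input interval of the waiting run. The intervals of the $L_l$ lie below $\tau$, and those of the $U_l$ lie above it. Put
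$$P^+=\operatorname{co}\bigcup_lA(U_l),\qquad Q^-=\operatorname{co}\bigcup_lB(L_l).$$
If $\operatorname{dist}_\infty(x,P^+)\ge\eta$ and $\operatorname{dist}_\infty(y,Q^-)\ge\eta$, the pair is already excluded.

Suppose that $\operatorname{dist}_\infty(x,P^+)<\eta$. We shall use one charge to put $x$ at distance at least $\eta$ from the convex hull of the boxes $A$ of *all* cells. The pair is then excluded with threshold $0$ and all cells high. The case $\operatorname{dist}_\infty(y,Q^-)<\eta$ is symmetric, with threshold $1$ and all cells low.

Choose a convex combination
$$z=\sum_l\lambda_lz^l,\qquad z^l\in A(U_l),\qquad \|x-z\|_\infty<\eta.$$
Let $j$ be an index that maximizes $\lambda_j2^{-c_j}$. Then
$$\lambda_l\le\lambda_j2^{c_l-c_j}\ \text{ for all }l,\qquad \lambda_j2^{-c_j}\ge\frac{2^{-c_J}}J.\tag{4.2}$$
We charge the run of level $j$, in the box $A(U_j)$. Let $i$ be the coordinate prescribed by (R3), and let $w$ be the length of the $i$-th side of the box $A$ of this run's input.

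By Lemma 4.3, we have $w\ge2^{-b_J}$, and the $i$-th side of $A(U_j)$ has length at least $w2^{-c_j/2}$. Keep the end quarter farther from $z^j_i$. Its distance from $z^j_i$ is at least
$$\tfrac14\,w\,2^{-c_j/2}.\tag{4.3}$$

For $l\ne j$, let $w_l$ be the length of the $i$-th side of $A(U_l)$. We claim that
$$\lambda_lw_l\le\lambda_j\,w\,2^{-15c_j/16}.\tag{4.4}$$
If $l<j$, then $U_l$ is contained in the input of the run of level $j$. Hence $w_l\le w$, and (4.4) follows from (4.2) and $c_l\le c_j/16$.

If $l>j$, let $M$ be the input of the current run of level $l-1$. The pools are nested, so $i$ belongs to the set $E''$ of level $l$. By (R2), the depth of $A(U_l)$ in coordinate $i$ exceeds that of $A(M)$ by $2c_l$. By Lemma 4.3(a), the number $-\log_2w$ exceeds that depth of $A(M)$ by at most $b_{l-1}=c_l$. Thus $w_l\le2^{-c_l}w$, and (4.2) again gives (4.4).

Now assume that, after the charge, some convex combination
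$$\tilde z=\sum_l\mu_l\tilde z^l+\sum_l\mu'_l\hat z^l,\qquad \tilde z^l\in A(U_l),\quad \hat z^l\in A(L_l),$$
satisfies $\|x-\tilde z\|_\infty<\eta$. Then $\|\tilde z-z\|_\infty<2\eta$. The marker coordinates give $|\mu_l-\lambda_l|<2\eta$ and $\mu_l'<2\eta$. Since all boxes lie in $[0,1]^n$, coordinate $i$ then gives
$$\Bigl|\sum_l\lambda_l(\tilde z^l_i-z^l_i)\Bigr|<2\eta+4J\eta\le6J\eta.$$
On the other hand, $c_j\ge8J$ implies $J2^{-7c_j/16}\le1/8$. By (4.2)–(4.4), the same absolute value is at least
$$\lambda_jw\,2^{-c_j/2}\Bigl(\frac14-J2^{-7c_j/16}\Bigr)\ \ge\ \frac{2^{-c_J-b_J}}{8J}\ =\ \frac{2^{-17b_J/16}}{8J}.$$
Since $b_J\ge128J$, this exceeds $6J\,2^{-2b_J}=6J\eta$, a contradiction. ∎

*Proof of Theorem 4.1.* No run ends before its quota is reached. The run of level $J$ therefore cannot end before
$$\sum_{j=1}^J48^{J-j}s_{j-1}=\frac{Js_J}{48}=\frac{Jm_Jb_J}{192}$$
charges have been made. Until then, the defender survives every round by Lemma 4.4, using at most one charge per round. ∎

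*Proof of Theorem 1.3(i).* Put $\mu=\min\{n,k\}$. Since $k\ge2\log_2n$, we can make $\mu$ as large as needed by choosing $n_0$ large. Set
$$J=\bigl\lfloor\tfrac12\log_{48}\mu\bigr\rfloor,\qquad m_0=\Bigl\lfloor\frac{n}{2\cdot3^J}\Bigr\rfloor,\qquad b_0=4\Bigl\lfloor\frac{k}{64\cdot16^J}\Bigr\rfloor.$$
For large $\mu$, we have $J\ge1$ and
$$48^J\le\sqrt\mu,\qquad \frac n4\le m_J\le\frac n2,\qquad \frac k{32}\le b_J\le\frac k{16},\qquad b_0\ge\frac{\sqrt k}{32}\ge8J.$$
Thus Theorem 4.1 applies. Moreover,
$$\log_2\frac{64n}{\sigma\eta^2}=6+\log_2n+48^J+4b_J\le6+\frac k2+\sqrt k+\frac k4<k.$$
Theorem 3.2 gives $N_{\rm val}(\varepsilon)>Jnk/24576$. The bound for $N_{\rm sp}(\varepsilon)$ follows from (2.1). ∎

Letting $\varepsilon\to0$ with $n$ fixed, we obtain a restriction on linear convergence rates.

**Corollary 4.5.** *Let $n\ge n_0$. Suppose that, for every $f\in\mathcal S$ and every $T$, a method produces a $Ke^{-\gamma T}$-saddle point after $T$ queries, where $K$ and $\gamma$ may depend on $X$ and $Y$. Then $\gamma\le C'/(n\log n)$ for an absolute constant $C'$.*

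By Remark 2.4, an exponent $\gamma$ of order $1/n$ is attainable for concave–convex functions in Euclidean space.

## 5. Bisection with backtracking

In this section, we prove the search theorem behind the upper bound. Ordinary bisection would settle each of $\nu$ comparisons to precision $2^{-\nu}$, at a total cost of order $\nu^2$. We instead accept weak evidence and recheck it at geometrically spaced times.

Consider two functions $p,q\colon[0,1]\to[0,\infty]$ whose values may increase, but never decrease, as time passes. Assume that at all times $p$ is nondecreasing, $q$ is nonincreasing, and $p(1)=q(0)=\infty$.

A *test at $t$ of weight $W\in\mathbb N$* raises one of $p(t)$ and $q(t)$ by at least $W$, and reports which one. We have no control over this choice. We use the convention $\infty+W=\infty$, so tests at $0$ and $1$ require no action.

**Theorem 5.1.** *For every integer $\nu\ge2$, fewer than $18\nu$ tests, of total weight $O(\nu\log\nu)$, suffice to find $s\le t$ such that*
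$$t-s\le2^{-\nu},\qquad q(s)\ge\nu,\qquad p(t)\ge\nu.$$

A *bracket* is a quadruple $(s,t,a,b)$ with $0\le s\le t\le1$, $a,b\ge0$, $p(s)\ge a$, and $q(t)\ge b$. It has *strength $W$* if
$$p(t)\ge a+W,\qquad q(s)\ge b+W.$$
These inequalities remain true after further tests. The *progress* of the bracket is $a+b-\log_2(t-s)$, which is $\infty$ if $s=t$. A bracket $(s',t',a',b')$ *improves* it if $[s',t']\subset[s,t]$, $a'\ge a$, and $b'\ge b$.

**Lemma 5.2.** *Let $j\ge0$ and $W\ge3\cdot2^j$ be integers. A bracket of strength $W$ can be improved to one of strength $W-2^j$ whose progress is larger by at least $2^j$. This takes at most $3\cdot2^j-2$ tests, of total weight at most $7j2^j+2W$.*

*Proof.* Let $(s,t,a,b)$ be the bracket. For $j=0$, test the midpoint $m$ with weight $W$. Return $(s,m,a,b)$ if $p(m)$ is raised, and $(m,t,a,b)$ otherwise.

Assume the result for $j$, and put $h=2^{j+1}$. Let $W\ge3h$. Apply the result for $j$ twice, first with strength $4\cdot2^j$ and then with strength $3\cdot2^j$. This gives a bracket $(s',t',a',b')$ of strength $h$ whose progress is larger by at least $h$. Test both $s'$ and $t'$ with weight $W$.

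Suppose first that $p(s')$ is raised. Then
$$q(s')\ge b+h,\qquad p(s')\ge a+W,\qquad q(s)\ge(b+h)+(W-h).$$
Thus $(s,s',a,b+h)$ is a bracket of strength $W-h$. Its progress exceeds the original progress by at least $h$, and we return it.

Otherwise, if $q(t')$ is raised, we return $(t',t,a+h,b)$ for the symmetric reason. In the remaining case, $q(s')$ and $p(t')$ are raised. Then $(s',t',a',b')$ has strength $W$, and we return it.

The number of tests is at most $2(3\cdot2^j-2)+2=3\cdot2^{j+1}-2$. Their total weight is at most
$$14j2^j+2(4+3)2^j+2W=7(j+1)2^{j+1}+2W.\qquad∎$$

*Proof of Theorem 5.1.* Choose $j$ with $3\nu\le2^j<6\nu$, and apply Lemma 5.2 to $(0,1,0,0)$ with $W=3\cdot2^j$. The resulting bracket $(s,t,a,b)$ has $q(s)\ge\nu$, $p(t)\ge\nu$, and progress at least $3\nu$.

If $t-s\le2^{-\nu}$, we are done. Otherwise $a\ge\nu$ or $b\ge\nu$. In the first case we return the pair $(s,s)$, and in the second the pair $(t,t)$. ∎

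## 6. An optimal cutting plane algorithm for saddle functions

In this section, we prove Theorem 1.3(ii). We apply Theorem 5.1 first to the value, and then to the distance from the centre of $X$ to a level set of $\varphi$.

It suffices to treat Euclidean balls. Indeed, in constant curvature $-\kappa^2$, with $0<\kappa\le1$, the rescaled Klein map
$$\exp_oz\longmapsto\frac{\tanh(\kappa|z|)}{\tanh\kappa}\,\frac z{|z|}$$
is a diffeomorphism of $X$ onto the Euclidean unit ball. It sends geodesic segments to line segments, and its inverse is $3$-Lipschitz. It therefore preserves quasi-convexity and turns the sets $\{u:\langle\xi,\exp_x^{-1}u\rangle\ge0\}$ into intersections of the ball with half-spaces. We may then work with $f/3$ and $\varepsilon/3$.

From now on, $X=Y$ is the Euclidean unit ball. A query at $(x,y)$ gives closed half-spaces $H$ and $G$, with $x\in\partial H$ and $y\in\partial G$, such that
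$$\{f(\cdot,y)>f(x,y)\}\subset H,\qquad \{f(x,\cdot)<f(x,y)\}\subset G.\tag{6.1}$$
We call them an *$X$-cut* and a *$Y$-cut* of *height* $f(x,y)$. For a compact convex set $P\subset X$, put
$$\delta(P)=\frac1n\log_2\frac{\operatorname{vol}X}{\operatorname{vol}P}\in[0,\infty].$$

**Lemma 6.1.** *Let $g$ be $1$-Lipschitz on $X$. If $\{g>\alpha\}\subset P$ and $\delta(P)\ge a>0$, then $\max g\le\alpha+2\cdot2^{-a}$.*

*Proof.* Otherwise, there is $\lambda\in(2^{-a},1]$ with $\max g-2\lambda>\alpha$. If $u$ maximizes $g$, then $u+\lambda(X-u)\subset P$. This gives $\delta(P)<a$. ∎

**Lemma 6.2.** *Let $P\subset X$ and $Q\subset Y$ be compact and convex, $\alpha\in\mathbb R$, and $W\in\mathbb N$. At most $4nW$ queries, all in $P\times Q$, yield one of the following:*

*(x) $X$-cuts of heights at most $\alpha$ whose intersection with $P$ has $\delta\ge\delta(P)+W$;*

*(y) $Y$-cuts of heights greater than $\alpha$ whose intersection with $Q$ has $\delta\ge\delta(Q)+W$.*

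*Proof.* If either set has volume zero, no query is needed. Otherwise, repeatedly query the centroids of the current two sets. Cut the first set if the height is at most $\alpha$, and the second set otherwise. Stop when one of them has been cut $2nW$ times. The conclusion follows from Theorem 2.2 and $(1-1/e)^2<1/2$. ∎

*Proof of Theorem 1.3(ii).* Put $\nu=\lceil\log_2(100/\varepsilon^2)\rceil$ and $\theta=2^{-\nu}$.

We first approximate the value. Query $(0,0)$ and put $\alpha_t=f(0,0)-1+2t$, so that $\alpha_0\le v\le\alpha_1$. Let $P_t$ be the intersection of $X$ with all $X$-cuts of height at most $\alpha_t$ obtained so far. Let $Q_t$ be the intersection of $Y$ with all $Y$-cuts of height greater than $\alpha_t$. Define
$$p(t)=\delta(P_t)\quad(t<1),\qquad q(t)=\delta(Q_t)\quad(t>0),\qquad p(1)=q(0)=\infty.$$
These functions satisfy the assumptions of Section 5. Lemma 6.2, applied to $P_t$, $Q_t$, and $\alpha_t$, performs a test of weight $W$ with at most $4nW$ queries.

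Theorem 5.1 yields a pair $s\le t$ after $O(n\nu\log\nu)$ queries. By (6.1), we have $\{\varphi>\alpha_t\}\subset P_t$ and $\{\psi<\alpha_s\}\subset Q_s$. Lemma 6.1 and Theorem 1.1 give
$$\alpha_s-2\theta\le v\le\alpha_t+2\theta\le\alpha_s+4\theta.\tag{6.2}$$
If $s=0$ or $t=1$, the corresponding inequality follows from $\alpha_0\le v\le\alpha_1$. This proves the bound for $N_{\rm val}(\varepsilon)$.

We next find a point at which $\varphi$ is almost maximal. Discard the previous cuts, and set $\alpha^-=\alpha_s-6\theta$ and $\alpha^+=\alpha_s-5\theta$. The interval $[\alpha^-,\alpha^+]$ will only shrink. By (6.2), we shall always have
$$v-10\theta\le\alpha^-<\alpha^+\le v-3\theta.\tag{6.3}$$

Let $X_t$ be the closed ball of radius $1-t$ about $0$. We maintain a list of *retained* cuts, initially empty. Let $P$ be the intersection of $X$ with the retained $X$-cuts. Redefine $Q_t$ as the intersection of $Y$ with the retained $Y$-cuts that came from queries in $X_t\times Y$. Put
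$$p(t)=\frac{\delta(P\cap X_t)}{21},\qquad q(t)=\frac{\delta(Q_t)}{21}\quad(t>0),\qquad q(0)=\infty.$$
These functions again satisfy the assumptions of Section 5.

To test $t\in(0,1)$ with weight $W$, apply Lemma 6.2 to $P\cap X_t$ and $Q_t$, with weight $21W$ and $\alpha=(\alpha^-+\alpha^+)/2$.

- In case (x), retain only the resulting $X$-cuts and replace $\alpha^-$ by $\alpha$.
- In case (y), retain only the resulting $Y$-cuts and replace $\alpha^+$ by $\alpha$.

Every retained $X$-cut then has height at most $\alpha^-$, and every retained $Y$-cut has height greater than $\alpha^+$. Writing $\psi_t(y)=\max_{x\in X_t}f(x,y)$, we obtain from (6.1)
$$\{\varphi>\alpha^-\}\subset P,\qquad \{\psi_t<\alpha^+\}\subset Q_t.\tag{6.4}$$

Theorem 5.1 yields a new pair $s\le t$ after another $O(n\nu\log\nu)$ queries. It uses fewer than $18\nu$ tests, so at the end $\alpha^+-\alpha^-\ge\theta^{19}$. Since $q(s)\ge\nu$, Lemma 6.1 and (6.4) give
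$$\min_Y\psi_s\ge\alpha^+-2\theta^{21}>\alpha^-.$$
For $s=0$, this follows instead from (6.3). Theorem 1.1, applied on $X_s\times Y$, provides $u\in X_s$ with $\varphi(u)>\alpha^-$. In particular, $u\in P$.

The method outputs the point $\hat x$ of least norm in $P$. We show that $\hat x$ is close to $u$. By (6.3), (6.4), and Lemma 6.1, we have $\delta(P)<\nu$. If $|\hat x|\le1-t-2\theta$, then
$$\hat x+\theta(P-\hat x)\subset P\cap X_t.$$
This would give $\delta(P\cap X_t)<2\nu$, contrary to $p(t)\ge\nu$. Therefore
$$|\hat x|>1-t-2\theta\ge1-s-3\theta\ge|u|-3\theta.$$
Since $\hat x$ is the projection of $0$ onto the convex set $P$, and $u\in P$,
$$|u-\hat x|^2\le|u|^2-|\hat x|^2\le6\theta.$$
The function $\varphi$ is $1$-Lipschitz, and hence
$$\varphi(\hat x)\ge v-10\theta-\sqrt{6\theta}\ge v-\varepsilon/2.$$

Finally, we apply the same procedure to $(y,x)\mapsto-f(x,y)$ and obtain $\hat y$ with $\psi(\hat y)\le v+\varepsilon/2$. The pair $(\hat x,\hat y)$ is an $\varepsilon$-saddle point, and the total number of queries is $O(n\nu\log\nu)=O(nk\log k)$. ∎

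**Remark 6.3.** Theorem 1.3 counts queries of deterministic methods. It does not bound arithmetic cost, and its lower bound is not claimed for randomized methods. We also do not determine the exact order in variable curvature, or when $\log(1/\varepsilon)$ grows faster than every power of $n$.
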